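# The optimal cost of variable sample size strategies in smooth nonconvex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objectives such as the mixed logit log-likelihood are evaluated through approximations that cost $R$ when $R$ draws are used. We determine the worst-case work needed to find an $\epsilon$-critical point of the exact objective, in arbitrary dimension, from derivatives of order at most $p$. We assume that the objective has a bounded derivative of order $p+1$, and that the approximation error is $O(R^{-\alpha})$ in the derivatives of orders $1$ and $p+1$. The optimal work is then of order $\epsilon^{-1-1/\min\{p,\alpha\}}$, multiplied by $(\ln 1/\epsilon)^{1+1/(2p)}$ when $\alpha=p$. A randomised trust-region method with one radius per sample size attains it. Non-monotone sample sizes are indispensable: a method that lowers its sample size fewer than a small multiple of $1/\epsilon$ times needs the same order of work as a fixed sample. For $p=1,2$ and small $\epsilon$, we also obtain the optimal work for any sum of smooth terms with unequal costs and smoothness constants.

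**Keywords:** Sample average approximation; Variable sample size; Trust-region algorithms; Worst-case complexity; Mixed logit models

## 1 Introduction

In simulated likelihood estimation, as in much of stochastic programming, an integral is replaced by an average over $R$ draws, and each evaluation takes time proportional to $R$. Bastin, Cirillo and Toint [3] proposed to generate the draws once and to let a trust-region method use only the first $R_k$ of them at iteration $k$. A distinctive feature of their method, later carried over to line searches [13], is that $R_k$ may go down as well as up. They proved convergence and measured substantial savings on mixed logit models. They left open how far such strategies can be improved, and how they should be combined with quasi-Monte Carlo draws.

We answer both questions in the worst-case sense. We describe the sampling scheme only by the rate $R^{-\alpha}$ at which its error decreases, in the derivatives of orders $1$ and $p+1$. The approximations may be biased and correlated. Ordinary Monte Carlo typically gives $\alpha=1/2$, and quasi-Monte Carlo larger values. The least work that guarantees a gradient of norm at most $\epsilon$, with probability $1/2$ and in every dimension, has the following order.

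| | any strategy | at most $\kappa/\epsilon$ reductions of the sample size |
|---|---|---|
| $\alpha<p$ | $\epsilon^{-1-1/\alpha}$ | $\epsilon^{-1-1/p-1/\alpha}$ |
| $\alpha=p$ | $\epsilon^{-1-1/p}(\ln 1/\epsilon)^{1+1/(2p)}$ | $\epsilon^{-1-1/p-1/\alpha}$ |
| $\alpha>p$ | $\epsilon^{-1-1/p}$ | $\epsilon^{-1-1/p-1/\alpha}$ |

Here $\kappa>0$ is a small constant, and the last column is also the cost of a fixed sample. Increasing schedules therefore gain only a constant factor in the worst case. Oscillating schedules gain a power of $\epsilon$, and when $\alpha>p$ they make simulation as cheap as exact evaluation, up to a constant. The critical case $\alpha=p=1$ arises naturally: on compact parameter sets, plain Monte Carlo for mixed logit has $\alpha=1$ as long as $R$ does not exceed the number of individuals.

Earlier analyses of sample size schedules mostly concern convex problems, where geometrically increasing sizes are efficient (Byrd et al. [5], Pasupathy and Song [16]). Others count the draws needed to make the approximate problem accurate, but not the work of solving it (Hu, Chen and He [12]). For nonconvex problems with exact evaluations, order $\epsilon^{-1-1/p}$ calls are sufficient [4] and necessary [6]. With unbiased independent samples that can be redrawn at will, the optimal order under mean-square smoothness is $\epsilon^{-3}$ [2, 9], and higher derivatives do not improve it [1]. The exponent $3$ at $\alpha=1/2$ is thus familiar. To our knowledge, the general dependence on $\alpha$, the critical logarithm and the need for frequent reductions are new.

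The critical case leads to a more general result. Suppose that $f=\sum_j g_j$, where $g_j$ costs $c_j$ to evaluate and has a derivative of order $p+1$ bounded by $L_j$. For $p=1,2$ and small $\epsilon$, we show that the optimal work is proportional to

$$\Big(\sum_j \big(c_jL_j^{1/p}\big)^{2p/(2p+1)}\Big)^{(2p+1)/(2p)}\epsilon^{-1-1/p}.$$

For an average of $n$ equally smooth terms of unit cost, this gives the factors $n^{1/2}$ and $n^{3/4}$. They match the upper bounds of Fang et al. [9] and, up to logarithms, Shen et al. [17]. The lower bounds in [9, 18] reach $n^{1/2}$ under averaged smoothness, and that of [8] gives $n^{(p-1)/(2p)}$ for individually smooth terms. We claim no priority for this much-studied special case. Our contribution is the formula for unequal costs and constants.

Several ingredients are borrowed. The algorithm combines telescoping sums [10], corrected cheap models [7, 11] and recursive gradient estimators [9, 15]. The lower bounds use chains of hidden variables and a radial retraction, following Carmon et al. [6], and a cut-off due to Arjevani et al. [2]. The main new device, in Section 5.3, forces all sample sizes to be used along one path, each at its own frequency.

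Section 2 states the problem, Section 3 describes the algorithm and Section 4 bounds its work. The lower bounds are proved in Section 5, and Section 6 discusses limitations.

## 2 The problem and its approximations

### 2.1 Assumptions and cost

Fix an integer $p\ge1$ and a closed convex set $\Theta\subseteq\mathbb R^d$ containing the starting point $0$. All functions are $p+1$ times continuously differentiable. We write $|g|_k$ for the supremum over $\Theta$ of the operator norm of $\nabla^kg$. Equivalently, it is the supremum of the modulus of the $k$th derivative along unit directions. Criticality is measured by

$$\operatorname{crit}_f(\theta)=\operatorname{dist}\big(0,\nabla f(\theta)+N_\Theta(\theta)\big),$$

where $N_\Theta$ is the normal cone. This equals $\|\nabla f(\theta)\|$ when $\Theta=\mathbb R^d$.

We wish to minimise $f$, given approximations $f_1,f_2,\dots$ and positive constants $\Delta,L,\alpha$ such that

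**A.1** $f(0)-\inf_\Theta f\le\Delta$;

**A.2** $|f|_{p+1}\le L$ and, for all $R$, $\ |f_R-f|_1\le LR^{-\alpha}$ and $|f_R-f|_{p+1}\le LR^{-\alpha}$.

A *call* $(\theta,R)$ costs $R$. Since the samples are nested, it returns the derivatives of orders $0,\dots,p$ at $\theta$ of all of $f_1,\dots,f_R$. The *work* is the total cost of the calls, and other computations are not counted. A *reduction* is a call whose sample size is smaller than that of the previous call.

Let $W(\epsilon)$ be the least budget with which some randomised algorithm, for every $d$ and every instance, returns a point with $\operatorname{crit}_f\le\epsilon$ with probability at least $1/2$. Our upper bounds hold for every $\Theta$, and our lower bounds use $\Theta=\mathbb R^d$.

### 2.2 The mixed logit model

Let $\mathcal L_i(\omega,\theta)$ be the logit probability of the choices of individual $i$. The utilities are linear in coefficients $\bar\beta+A\omega$, where $\omega$ is standard normal and $\theta=(\bar\beta,A)$. The true and simulated objectives are

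$$f=-\frac1I\sum_{i=1}^I\ln E[\mathcal L_i(\omega,\cdot)],\qquad f_R=-\frac1I\sum_{i=1}^I\ln SP_i^R,\qquad SP_i^R=\frac1R\sum_{r=1}^R\mathcal L_i(\omega_{ir},\cdot),$$

with all draws $\omega_{ir}$ independent. The bias is of order $1/R$ and the noise of order $(IR)^{-1/2}$ [3, 14], so the bias dominates when $R\le I$. We need a uniform version of this fact.

**Lemma 1**
*Suppose that $\Theta$ is compact, and that the attributes and the numbers of alternatives and of choices per individual are bounded. There is a constant $C$, depending only on these bounds, $\Theta$ and $p$, such that $|f|_{p+1}\le C$ and, for $0<\gamma<1$, with probability at least $1-\gamma$,*

$$|f_R-f|_k\le \frac{C}{\gamma R}\qquad\text{for } 1\le k\le p+1\text{ and all powers of two } R\le I .$$

**Proof.** Work on a ball containing $\Theta$. There, $\mathcal L_i\ge e^{-C(1+\|\omega\|)}$, and each derivative of $\mathcal L_i$ is bounded by a polynomial in $\|\omega\|$. This bounds $|f|_{p+1}$. By Jensen's inequality, it also bounds every moment of $1/SP_i^R$, uniformly in $R$.

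Each partial derivative of $\ln SP_i^R$ is a polynomial in $1/SP_i^R$ and in the sample means of the derivatives of $\mathcal L_i$. Expand it around the expectations of these means. The linear term is centred, with variance $O(1/R)$. By Hölder's inequality, the remainder has $L^2$ norm $O(1/R)$. Hence $|Ef_R-f|_k\le C/R$.

By independence across individuals, each partial derivative of $f_R-Ef_R$ has second moment $O(1/(IR))$. Sobolev's embedding on the ball gives

$$E\max_{1\le k\le p+1}|f_R-Ef_R|_k\le C(IR)^{-1/2}.$$

Multiply by $R$ and sum over the powers of two up to $I$. The sum is bounded independently of $I$, and Markov's inequality concludes the proof. □

### 2.3 Sums with unequal costs

We also consider problems in which A.2 is replaced by

**A.3** $f=\sum_{j=1}^ng_j$ with $|g_j|_{p+1}\le L_j$, where $L_j>0$. A call to $g_j$ costs $c_j>0$ and returns its derivatives of orders $0,\dots,p$ at one point.

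Define $\Lambda$ and weights $w_j$, which sum to one, by

$$a_j=\big(c_jL_j^{1/p}\big)^{2p/(2p+1)},\qquad w_j=\frac{a_j}{\sum_la_l},\qquad \Lambda=\Big(\sum_la_l\Big)^{(2p+1)/(2p)}.$$

Since $\Lambda w_j^{1+1/(2p)}=c_jL_j^{1/p}$, we have

$$\Big(\frac{\sqrt{w_j}}{L_j}\Big)^{1/p}=\frac{c_j}{\Lambda w_j}.\tag{1}$$

## 3 An algorithm with one radius per sample size

### 3.1 The trust-region method

We first describe the method under A.3. Each term has its own Taylor model, which is trusted within its own radius $r_j$. The errors of these models could add up. Occasional random corrections make them uncorrelated, so that only their squares add.

**Algorithm 1: Trust-region method with several radii**

**Step 0. Initialisation.** Set $\theta_0=0$, $k=0$, $\eta=\epsilon/32$ and

$$r_j=\Big(\frac{\eta\sqrt{w_j}}{L_j}\Big)^{1/p},\qquad h=\Big(\sum_j\frac1{r_j}\Big)^{-1},\qquad b_j=\Big\lfloor \frac{r_j}h\Big\rfloor,\qquad N=\Big\lceil\frac{\Delta}{\eta h}\Big\rceil .$$

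**Step 1. Model definition.** For each $j$ such that $b_j$ divides $k$, let $t_j$ be the Taylor polynomial of degree $p$ of $g_j$ at $\theta_k$, and set $u_j=0$. Define
$$m_k(\theta)=\sum_j\big[t_j(\theta)+\langle u_j,\theta\rangle\big].$$

**Step 2. Step calculation.** In $\mathcal B_k=\{\theta\in\Theta:\|\theta-\theta_k\|\le h\}$, find $\theta_{k+1}$ and $\theta_k'$ such that

$$m_k(\theta_k)-m_k(\theta_{k+1})\ge\tfrac h2\operatorname{crit}_{m_k}(\theta_k').\tag{2}$$

**Step 3. Random correction.** Independently for each $j$, with probability $1/b_j$, add
$$b_j\big[\nabla(g_j-t_j)(\theta_{k+1})-\nabla(g_j-t_j)(\theta_k)\big]$$
to $u_j$.

**Step 4. Termination.** Increase $k$ by one. If $k<N$, return to Step 1. Otherwise output one of $\theta_0',\dots,\theta'_{N-1}$, chosen uniformly.

### 3.2 Step computation

Condition (2) can always be met without further calls. Let $\theta_{k+1}$ minimise $m_k$ on $\mathcal B_k$, and let $D$ be the decrease obtained. If $D=0$, take $\theta_k'=\theta_k$. Otherwise let $\theta_k'$ minimise $m_k(\theta)+(2D/h)\|\theta-\theta_k\|$ on $\mathcal B_k$. Then $\|\theta'_k-\theta_k\|\le h/2$, so the ball constraint is inactive and $\operatorname{crit}_{m_k}(\theta_k')\le2D/h$.

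If $p\le2$ and $\Theta=\mathbb R^d$, the exact solution of the usual trust-region subproblem serves as both points.

### 3.3 The variable sample size strategy

Under A.2, let $J\ge 0$ be the least integer with $L2^{-\alpha J}\le\epsilon/2$. We apply Algorithm 1, with tolerance $\epsilon/2$, to

$$f_{2^J}=f_1+\sum_{j=1}^J\big(f_{2^j}-f_{2^{j-1}}\big),\qquad c_j=2^j,\quad L_j=(1+2^\alpha)L2^{-\alpha j}\quad(0\le j\le J).\tag{3}$$

One adjustment is needed, because A.1 concerns $f$ and not $f_{2^J}$. We increase $J$ by a constant, so that $|f_{2^J}-f|_1\le\eta$. The analysis below then measures progress on $f$ itself.

When $\alpha=p$, the radius $r_j$ is proportional to $2^j$. The scheduled calls then resemble the sequence $1,2,1,4,1,2,1,8,\dots$

## 4 Upper bounds on the work

**Theorem 1**
*Under A.1 and A.3, Algorithm 1 returns a point with $\operatorname{crit}_f\le\epsilon$ with probability at least $3/4$. Its expected work is at most*

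$$7\sum_jc_j+6\Lambda\Delta\,(32/\epsilon)^{1+1/p}.$$

*If $f$ satisfies A.1 and only $|f-\sum_jg_j|_1\le\eta$, the same statements hold with $\operatorname{crit}_f\le2\epsilon$.*

**Proof.** Put $d_j=g_j-t_j$. At iteration $k$, the centre of $t_j$ is at most $b_j-1$ steps behind $\theta_k$. Thus $\mathcal B_k$ lies within distance $b_jh\le r_j$ of that centre. Taylor's theorem gives $\|\nabla^2d_j\|\le L_jr_j^{p-1}$ on $\mathcal B_k$, and hence

$$\|\nabla d_j(\theta)-\nabla d_j(\theta_k)\|\le\eta\sqrt{w_j}\,h/r_j\qquad(\theta\in\mathcal B_k).\tag{4}$$

Let $Z_k=\sum_j[u_j-\nabla d_j(\theta_k)]$, evaluated after Step 1. Its $j$th term is a sum of fewer than $b_j$ increments

$$(b_j\xi_{jl}-1)\big[\nabla d_j(\theta_{l+1})-\nabla d_j(\theta_l)\big],$$

where $\xi_{jl}$ is the Bernoulli variable of Step 3 and $l$ ranges over a deterministic set. The bracket is determined before the variables of iteration $l$ are drawn. The increments for distinct pairs $(j,l)$ are therefore orthogonal in $L^2$. Since $E(b_j\xi_{jl}-1)^2<b_j$, (4) gives

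$$E\|Z_k\|^2\le\sum_jb_j^2\,\eta^2w_j\,h^2/r_j^2\le\eta^2 .$$

Using (4) again, together with $\sum_jh/r_j=1$, we obtain $\|\nabla m_k-\nabla f\|\le\delta_k$ on $\mathcal B_k$. Here $\delta_k=\|Z_k\|+\eta$ under A.3, and $\delta_k=\|Z_k\|+2\eta$ in the approximate case. By (2),

$$f(\theta_k)-f(\theta_{k+1})\ge\tfrac h2\operatorname{crit}_f(\theta_k')-\tfrac{3h}2\delta_k .$$

Sum over $k$, take expectations and use A.1. The expected criticality of the output is at most $2\Delta/(Nh)+6\eta\le\epsilon/4$ under A.3, and at most $11\eta\le\epsilon/2$ in the approximate case. Markov's inequality gives both probabilities.

Finally, $b_j\ge r_j/(2h)$ and $Nh\le\Delta/\eta+r_j$. The expected number of calls to $g_j$ is therefore at most $1+3N/b_j\le7+6\Delta/(\eta r_j)$. By (1), $c_j/r_j=\Lambda w_j\eta^{-1/p}$, and summing over $j$ gives the bound on the work. □

Stopping the algorithm at four times this bound gives a fixed budget and success probability at least $1/2$.

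For the decomposition (3), we have $\sum_jc_j=O(\epsilon^{-1/\alpha})$, and $c_jL_j^{1/p}$ is proportional to $2^{j(1-\alpha/p)}$. Hence $\Lambda$ has order $\epsilon^{1/p-1/\alpha}$, $J^{1+1/(2p)}$ or $1$, according as $\alpha<p$, $\alpha=p$ or $\alpha>p$. It follows that $W(\epsilon)=O(W^*(\epsilon))$, where

$$W^*(\epsilon)=\begin{cases}\epsilon^{-1-1/\alpha}&\text{if }\alpha<p,\\ \epsilon^{-1-1/p}(\ln1/\epsilon)^{1+1/(2p)}&\text{if }\alpha=p,\\ \epsilon^{-1-1/p}&\text{if }\alpha>p.\end{cases}\tag{5}$$

Applying Theorem 1 to the single term $f_{2^J}$ instead gives a fixed-sample method with work $O(\epsilon^{-1-1/p-1/\alpha})$.

The strategy uses only powers of two. On the event of Lemma 1, it therefore applies to mixed logit with $\alpha=1$ whenever $\epsilon\ge C'/(\gamma I)$, for a constant $C'$ independent of $I$. For large $I$, this range includes the statistical accuracy $I^{-1/2}$. With gradients only, the total work is $O(\epsilon^{-2}(\ln1/\epsilon)^{3/2})$ kernel evaluations per individual, compared with the fixed-sample guarantee $O(\epsilon^{-3})$.

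## 5 Lower bounds on the work

In this section $C$ denotes constants depending only on $p$. Fix a nondecreasing $C^\infty$ function $\tau$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\psi(x)=\tau(x-1),\qquad \chi(x)=\int_0^x\big[1-\tau(|t|-3)\big]dt,\qquad \bar\chi=4+\chi,\qquad \zeta(x)=\int_0^{-x-1}\tau(t)\,dt .$$

The function $\chi$ is nondecreasing and equals the identity on $[-3,3]$, and $0\le\bar\chi\le8$. The function $\zeta$ is nonnegative, nonincreasing and zero on $[-1,\infty)$. Moreover,

$$\zeta'(x)-\chi'(x)\le-1\qquad\text{for }x\le3.\tag{6}$$

We use one derivative estimate twice. Let $\mu=\sum_iw_i\psi(\xi_i)$ be a weighted average, and let $\Phi$ be a fixed function with bounded derivatives. Along a direction $\dot\xi$, the derivative of order $p+1$ of $\Phi(\mu,\xi',\xi'')$ has modulus at most

$$C\Big(\sum_iw_i|\dot\xi_i|^{p+1}+|\dot\xi'|^{p+1}+|\dot\xi''|^{p+1}\Big).\tag{7}$$

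Indeed, for $k\le p+1$, Jensen's inequality bounds the $k$th derivative of $\mu$ by $C(\sum_iw_i|\dot\xi_i|^{p+1})^{k/(p+1)}$. The chain rule then gives (7).

### 5.1 Hidden variables

A *puzzle* consists of:

- smooth functions $G_0,\dots,G_n$ of finitely many variables $x_v$, $v\in\mathcal V$, with sum $F$ and with bounded derivatives of orders $1,\dots,p+1$;
- an initial set of *known* variables, and a *final* variable $v^*$;
- a disclosure rule. Given the known set $K$ and a *move* $(x,S)$ with $S\subseteq\{1,\dots,n\}$, it produces a new known set $K'\supseteq K$. It depends on $x$ only through $(x_v)_{v\in K}$.

We require the following properties, for some $\delta,\lambda_0>0$.

**P.1** Suppose that $K$ can be reached by moves and that $|x_v|<\delta$ for all $v\notin K$. Then, near $x$, each $G_j$ with $j\in S\cup\{0\}$ is unchanged when the variables outside $K'$ are set to zero.

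**P.2** If $|x_{v^*}|<\delta$ and $0\le\lambda\le\lambda_0$, then $\|\nabla F(x)+\lambda x\|\ge1/3$.

**Lemma 2**
*Consider a puzzle with $|F|_{p+1}\le M$ and $|G_j|_{p+1}\le M_j$ for $j\ge1$, where $M,M_j>0$. For every $N$, there are a dimension $d$ and random smooth functions $g_0,\dots,g_n$ on $\mathbb R^d$, with sum $f$, such that*

$$f(0)-\inf f\le F(0)-\inf F,\qquad |f|_{p+1}\le2M+C,$$
$$|g_j|_1\le|G_j|_1,\qquad |g_j|_{p+1}\le2M_j\qquad(j\ge1).$$

*Suppose that a randomised algorithm makes at most $N$ calls $(\theta,S)$, each returning all derivatives at $\theta$ of the $g_j$ with $j\in S\cup\{0\}$. If it returns a point with $\|\nabla f\|<1/3$ with probability at least $1/2$, then on some run its successive sets $S$ are those of a sequence of moves that discloses $v^*$.*

**Proof.** Let $B=1+|F|_1$ and $D\ge\max\{B,B/\lambda_0\}$. The map $\pi(\theta)=D\chi(\|\theta\|/D)\,\theta/\|\theta\|$ is the identity for $\|\theta\|\le3D$. It is 1-Lipschitz and satisfies $\|\pi\|\le4D$. Its derivatives of orders $2,\dots,p+1$ are $O(1/D)$, uniformly in $d$. Define $Q$ by $Q(0)=Q'(0)=0$ and $Q''(r)=\tau(r-D)$.

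Choose a uniformly random injection $\sigma:\mathcal V\to\{1,\dots,d\}$, and put $x_v(\theta)=\pi(\theta)_{\sigma(v)}$. Set

$$g_0(\theta)=G_0(x(\theta))+Q(\|\theta\|),\qquad g_j(\theta)=G_j(x(\theta))\quad(j\ge1).$$

The radial term is nonnegative, and its derivative of order $p+1$ is bounded by $C$. The chain rule gives the stated bounds once $D$ is large enough, independently of $d$.

We claim that $|x_{v^*}(\theta)|<\delta$ implies $\|\nabla f(\theta)\|\ge1/3$. If $Q'(\|\theta\|)\ge B$, the radial term forces $\|\nabla f\|\ge1$. Otherwise $\|\theta\|<D+1+B\le3D$, so $\pi$ is the identity near $\theta$. The radial gradient is then $\lambda\theta$ with $0\le\lambda\le B/D\le\lambda_0$, and P.2 proves the claim.

Fix the random seed of the algorithm. In an *ideal run*, each call is treated as the move $(x(\theta),S)$, and is answered with the variables outside $K'$ set to zero. At every stage, this run has inspected $\sigma$ only on the known set. Given its history, each remaining $\sigma(v)$ is uniform over at least $d-|\mathcal V|$ indices.

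At most $16D^2/\delta^2$ coordinates of $\pi(\theta)$ have modulus at least $\delta$. The probability that an unknown variable has modulus at least $\delta$, at some call or at the output, is therefore at most

$$\frac{16(N+1)|\mathcal V|D^2}{\delta^2(d-|\mathcal V|)}.$$

This is below $1/4$ for large $d$. Outside this event, P.1 shows that the actual and ideal runs coincide, and the claim shows that success requires $v^*$ to be known. Since success has probability at least $1/2$, such a run exists. □

### 5.2 Alternating cheap and expensive calls

The first puzzle separates consecutive expensive calls by long stretches of work that cheap calls could do.

**Lemma 3**
*For integers $q,b\ge1$, there is a puzzle with $n=1$ and*

$$F(0)-\inf F\le Cqb,\qquad |F|_{p+1}\le C,\qquad |G_1|_1\le C,\qquad |G_1|_{p+1}\le Cb^{-p}.$$

*Every sequence of moves that discloses $v^*$ contains $q$ distinguished moves with $S=\{1\}$, with at least $b/2$ moves between each of them and the next.*

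**Proof.** Order the variables in $q$ blocks. Block $k$ contains $b$ *short* variables of length $l_v=1$, followed by two variables $P_k$ and $Y_k$ of length $l_v=b$. Write $\xi_v=x_v/l_v$ and take $v^*=Y_q$.

Set $A_v=1$ for the first variable. Set $A_{P_k}=\tau(2\mu_k-1)$, where $\mu_k$ is the average of $\psi(\xi_v)$ over the short variables of block $k$. For every other variable, set $A_v=\psi(\xi_{v-1})$. Define

$$F=\sum_vl_v\big[\zeta(\xi_v)-A_v\,\bar\chi(\xi_v)\big],$$

$$G_1=-b\sum_k\psi(\xi_{P_k})\,\chi(\xi_{Y_k})\Big[1-\tau\Big(\sum_{k'>k}\psi(2\xi_{P_{k'}})^2\Big)\Big],\qquad G_0=F-G_1 .$$

*Bounds.* We have $F(0)\le0$ and $F\ge-24qb$. Each variable occurs in a bounded number of terms of $F$. Applying (7) to the terms indexed by $P_k$, and differentiating the others directly, gives $|F|_{p+1}\le C$.

At a given point, let $k$ be the largest index with $\xi_{P_k}>1$. All other terms of $G_1$ vanish there with their derivatives, and all terms do if there is no such $k$. The $k$th term is $b$ times a function of $\xi$ whose derivatives are bounded independently of $q$. To see this, note that the derivatives of the cut-off vanish unless the inner sum is at most $1$. In that case the gradient of the sum is bounded by the Cauchy–Schwarz inequality, and its higher derivatives are bounded because it is separable. This gives both bounds on $G_1$.

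*Property P.2.* Take $\delta=1/2$ and $\lambda_0=1/(4b)$. Let $v$ be the first variable with $\xi_v<2$. Then $A_v=1$. Every term of $F$ is nonincreasing in every variable, so (6) gives $\partial_vF+\lambda x_v\le-1/2$.

*Property P.1.* The known set starts empty and is always an initial segment. The rule depends on the first unknown variable, which lies in some block $k$.

1. If it is short, and at most $b/2$ short variables of block $k$ are known, disclose it.
2. If it is $Y_k$, disclose it exactly when $S=\{1\}$.
3. Otherwise, disclose all variables up to and including $P_k$.

An unknown variable of modulus below $1/2$ has no effect through $\psi$ or $\zeta$. It can act only through $\chi$, and only if $A_v\ne0$. For variables outside $K'$, this happens only for $Y_k$ in the second case with $S=\emptyset$. The cut-off then equals $1$, so the dependence on $Y_k$ cancels in $G_0$. This proves P.1.

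The distinguished moves are those that disclose $Y_1,\dots,Y_q$. By the first case of the rule, at least $b/2$ moves separate consecutive ones. □

### 5.3 Forcing all terms to be used together

The second puzzle contains a chain $z_1,\dots,z_T$ and a known variable $s$, which is drawn towards the current end of the chain. Each link of the chain has a gate, opened by *keys*. The term $G_j$ displays a new key every $b_j$ units of $s$. No single key is needed to open a gate, but a fixed fraction of their total weight is.

**Lemma 4**
*Let $w_1,\dots,w_n>0$ sum to one, and put $e_j=\sqrt{w_j}$. Let $1\le b_j\le T$ be integers with*

$$e_j^{\,p-1}b_j^{\,p}\ge1.\tag{8}$$

*There is a puzzle with*

$$F(0)-\inf F\le CT,\qquad |F|_{p+1}\le C,\qquad |G_j|_1\le Ce_j,\qquad |G_j|_{p+1}\le Ce_jb_j^{-p}\quad(j\ge1),$$

*in which every sequence of moves that discloses $v^*$ satisfies*

$$\sum_{\text{moves}}\ \sum_{j\in S}w_jb_j\ge T/16.\tag{9}$$

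**Proof.** The variables are $s$, the chain $z_1,\dots,z_T$, and keys $y_{jk}$ for $1\le k\le\lceil T/b_j\rceil$. The final variable is $z_T$, and $z_0=3$ is a constant. Put

$$\rho_j=e_jb_j,\qquad k_j(t)=\lceil t/b_j\rceil,\qquad \varphi(x)=\tau(x-2).$$

The window $a(x)=\tau(x+2)-\tau(x)$ equals $1$ on $[-1,0]$ and vanishes outside $(-2,1)$. Let $\nu_0(s)=1-\tau(s)$, and let $\nu_t(s)=\tau(s-t+1)-\tau(s-t)$ for $1\le t\le T$. These functions sum to one for $s\le T$, and only $\nu_{t-1}$ and $\nu_t$ can be nonzero on $[t-1,t]$. The gate of link $t$ is

$$\Gamma_t=\tau(4\mu_t-1),\qquad \mu_t=\sum_jw_j\,\psi\big(y_{j,k_j(t)}/\rho_j\big).$$

With $H=1+12\sup\tau'$, define $F=F_1+F_2+F_3$ by

$$F_1=H\int_0^s\Big[1-2\sum_{t=0}^T\varphi(z_t)\nu_t(r)\Big]dr,$$

$$F_2=\sum_{t=1}^T\Big(\zeta(z_t)-\Gamma_t\big[\psi(z_{t-1})\bar\chi(z_t)+\psi(z_t)\bar\chi(z_{t-1})\big]\Big),$$

$$F_3=\sum_jw_jb_j\sum_k\Big(\zeta(y_{jk}/\rho_j)-a(s/b_j-k)\,\chi(y_{jk}/\rho_j)\Big).$$

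Finally, set

$$G_j=-e_jb_j\sum_ka(s/b_j-k)\,\chi(y_{jk}/b_j)\quad(j\ge1),\qquad G_0=F-\sum_{j\ge1}G_j .$$

*Bounds.* For each $j$, at most four windows have supports containing a given $s$. This gives both bounds on $G_j$. We have $F(0)=0$, and

$$F_1\ge-H(1+2T),\qquad F_2\ge-16T,\qquad F_3\ge-12\sum_jw_jb_j\ge-12T.$$

Now differentiate $p+1$ times along a unit direction $(\dot s,\dot z,\dot y)$. By (8),

$$\sum_{j,k}w_jb_j\,|\dot y_{jk}/\rho_j|^{p+1}=\sum_{j,k}\frac{|\dot y_{jk}|^{p+1}}{e_j^{p-1}b_j^p}\le1.\tag{10}$$

In $F_1$, we have $0\le\int_0^s\nu_t\le1$ for $t\ge1$, and derivatives involving $s$ concern a bounded number of indices $t$. Hence $|F_1|_{p+1}\le C$. Each key $y_{jk}$ occurs in at most $b_j$ gates, so (7) and (10) give $|F_2|_{p+1}\le C$. The derivative of $F_3$ is at most $C$ times the sum of (10) and $\sum_jw_jb_j^{-p}$, so $|F_3|_{p+1}\le C$.

*Property P.2.* Take $\delta=\min\{1,\rho_1,\dots,\rho_n\}$ and $\lambda_0=1/(6T)$. Every term of $F$ is nonincreasing in each $z_t$ and each $y_{jk}$. Also, $\partial_sF_2=0$ and $|\partial_sF_3|\le H-1$.

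If $s<0$, then $\partial_sF_1=-H$. If $s>T$, then $\partial_sF_1=H$, because $\varphi(z_T)=0$. In both cases $|\partial_sF+\lambda s|\ge1$. Otherwise $s\in[t-1,t]$ for some $1\le t\le T$, and there are three cases.

1. *Suppose that $\mu_t<1/2$.* The indices $j$ with $y_{j,k_j(t)}<2\rho_j$ have total weight above $1/2$. Their windows equal $1$ at $s$. By (6), the corresponding components of $\nabla F+\lambda x$ are at most $-e_j+2\lambda\rho_j\le-2e_j/3$. The norm is therefore at least $\sqrt2/3$.
2. *Suppose that $z_{t-1}$ and $z_t$ are both at most $2$, or both at least $3$.* Then $|\partial_sF_1|=H$, and $|\partial_sF+\lambda s|\ge5/6$.
3. *Suppose that neither case holds.* Then $\Gamma_t=1$, the larger of $z_{t-1}$ and $z_t$ exceeds $2$, and the smaller is below $3$. The smaller one, say $z$, is therefore not the constant $z_0$. By (6), $\partial_zF+\lambda z\le-1+3\lambda\le-1/2$.

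*Property P.1.* Initially only $s$ is known. Suppose that the known chain variables are $z_1,\dots,z_m$. A move discloses the keys $y_{jk}$ with $j\in S$ and $s/b_j-k\in[-2,1]$. If $m<T$, it also discloses $z_{m+1}$ when the known keys among the $y_{j,k_j(m+1)}$ have total weight above $1/4$.

For $j\in S$, the function $G_j$ locally involves only known or newly disclosed variables. Consider $G_0$. An unknown key satisfies $|y_{jk}|<\rho_j\le b_j$, so it affects no gate. Its terms in $F_3$ and in $G_j$ both equal

$$-e_j\,a(s/b_j-k)\,y_{jk},$$

and they cancel in $G_0$. An unknown chain variable has modulus below $1$, so $\psi$, $\varphi$ and $\zeta$ vanish near it. The only remaining dependence on such a variable is through $\Gamma_{m+1}\psi(z_m)\bar\chi(z_{m+1})$. This term vanishes locally unless the rule discloses $z_{m+1}$. Thus P.1 holds.

*Counting.* If $z_T$ is disclosed, each of the $T$ gates has known keys of total weight above $1/4$. A key of index $j$ contributes $w_j$ to at most $b_j$ gates. A move discloses at most four such keys, and only if $j\in S$. This proves (9). □

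### 5.4 Optimality

Apply Lemma 2 to either puzzle. For the first one, write $e_1=1$ and $b_1=b$, and take $qb\le T$. Let $C_0$, depending only on $p$, dominate the constants in the resulting bounds. Given $L,\Delta,\epsilon$, set

$$\ell=(8C_0\epsilon/L)^{1/p},\qquad T=\Big\lfloor\frac{\Delta}{4C_0\epsilon\ell}\Big\rfloor,$$

and replace each function $g$ by $4\epsilon\ell\,g(\cdot/\ell)$. Then A.1 holds, and

$$|f|_{p+1}\le\frac L2,\qquad |g_j|_1\le4C_0\epsilon e_j,\qquad |g_j|_{p+1}\le\frac L2\,e_jb_j^{-p}\quad(j\ge1).\tag{11}$$

An $\epsilon$-critical point corresponds to a gradient of norm at most $1/4$ before scaling. Since a finite budget bounds the number of calls, Lemma 2 applies to every algorithm in the definition of $W(\epsilon)$. Whenever $T\ge1$, it has order $L^{1/p}\Delta\epsilon^{-1-1/p}$.

In the next two theorems, $\epsilon\to0$ and the constants depend only on $p,\alpha,L,\Delta$.

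**Theorem 2 (Optimal work)**
*Under A.1 and A.2, for every $p\ge1$ and $\alpha>0$, the work $W(\epsilon)$ has the order $W^*(\epsilon)$ given in (5).*

**Proof.** The upper bound was obtained in Section 4.

For the lower bound, first use Lemma 3 with

$$R_1=\big\lfloor(L/(4C_0\epsilon))^{1/\alpha}\big\rfloor,\qquad b=\big\lceil R_1^{\alpha/p}\big\rceil,\qquad q=\lfloor T/b\rfloor .\tag{12}$$

These have orders $\epsilon^{-1/\alpha}$, $\epsilon^{-1/p}$ and $\epsilon^{-1}$. Set $f_R=g_0$ for $R<R_1$, and $f_R=f$ otherwise. Assumption A.2 follows from (11). A call corresponds to $S=\{1\}$ exactly when $R\ge R_1$. Lemmas 2 and 3 give

$$W(\epsilon)\ge\max\{qR_1,\ (q-1)b/2\},$$

which proves the result for $\alpha\ne p$.

For $\alpha=p$, use Lemma 4 with

$$n=\Big\lfloor\frac{\log_2(1/\epsilon)}{4p}\Big\rfloor,\qquad w_j=\frac1n,\qquad R_j=2^{n+j},\qquad b_j=\big\lceil R_j\,n^{-1/(2p)}\big\rceil .$$

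For small $\epsilon$ we have $b_j\le T$. Condition (8) holds because $e_j^{p-1}b_j^p\ge(R_j/\sqrt n)^p\ge1$. Set

$$f_R=g_0+\sum_{j:\,R_j\le R}g_j.$$

Since $e_jb_j^{-p}\le R_j^{-p}$, (11) gives

$$|f-f_R|_{p+1}\le\frac L2\sum_{j:\,R_j>R}R_j^{-p}\le LR^{-p}.$$

For $R\ge R_n$, we have $f_R=f$. For $R<R_n$, we have $R^p\le\epsilon^{-1/2}$, so that $|f-f_R|_1\le4C_0\epsilon\sqrt n\le LR^{-p}$ when $\epsilon$ is small. Thus A.2 holds.

A call of size $R$ contributes at most

$$\sum_{j:\,R_j\le R}w_jb_j\le4R\,n^{-1-1/(2p)}$$

to (9). Therefore $W(\epsilon)\ge Tn^{1+1/(2p)}/64$. □

**Theorem 3 (Necessity of reductions)**
*Under A.1 and A.2, there is $\kappa>0$ such that the optimal work among algorithms making at most $\kappa/\epsilon$ reductions has order $\epsilon^{-1-1/p-1/\alpha}$.*

**Proof.** The fixed-sample method of Section 4 gives the upper bound.

For the lower bound, use the instance (12), and choose $\kappa$ so that $\kappa/\epsilon\le(q-1)/2$ for small $\epsilon$. The distinguished moves of Lemma 3 delimit $q-1$ stretches, at least half of which contain no reduction. Each such stretch follows a call of size at least $R_1$, so it contains at least $b/2$ calls of size at least $R_1$. The work is at least $(q-1)bR_1/4$. □

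The hard families can also be taken to be running averages of uniformly smooth terms. Replace the coefficient $\mathbf 1\{R\ge R_j\}$ of $g_j$ by $\min\{1,(2-R_j/R)_+\}$. Then $Rf_R-(R-1)f_{R-1}$ equals $g_0$ plus a combination of the $g_j$ with coefficients in $[0,2]$. Assumption A.2 still holds. A call of size $R$ involves $g_j$ only if $R_j<2R$, so the lower bounds lose at most a factor of two.

**Theorem 4 (Sums with unequal costs)**
*Let $p\in\{1,2\}$. There is an absolute constant $C_1$ such that, whenever*

$$\Lambda\Delta\epsilon^{-1-1/p}\ge C_1\sum_jc_j,$$

*the optimal work under A.1 and A.3 lies between two absolute positive multiples of $\Lambda\Delta\epsilon^{-1-1/p}$.*

**Proof.** Theorem 1 gives the upper bound.

For the lower bound, take $L=\sum_jL_j$ in the scaling above. Hölder's inequality gives

$$\Lambda\le\Big(\sum_jc_j\Big)\Big(\sum_jL_j^2\Big)^{1/(2p)}\le L^{1/p}\sum_jc_j.$$

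For large $C_1$, the hypothesis therefore implies $T\ge48L^{1/p}\sum_jc_j/\Lambda\ge48$.

Put $\beta_j=12L^{1/p}c_j/(\Lambda w_j)$. Discard the indices with $w_j<L_j/(4L)$, and those with $\beta_j>T$. Each group has total weight at most $1/4$. Renormalise the remaining weights to obtain $w_j'\in[w_j,2w_j]$, and set

$$e_j=\sqrt{w_j'},\qquad b_j=\big\lceil(4e_jL/L_j)^{1/p}\big\rceil .$$

The quantity inside the ceiling is at least $1$, so (1) gives $b_j\le\beta_j\le T$. Condition (8) is immediate for $p=1$. For $p=2$, it follows from $e_jb_j^2\ge4w_j'L/L_j\ge1$. We may therefore apply Lemma 4 with the weights $w_j'$.

Put $g_j=0$ for the discarded indices, and present the algorithm with the terms

$$\tilde g_j=g_j+(L_j/L)\,g_0,$$

whose sum is $f$. By (11), $|g_j|_{p+1}\le L_j/8$ and $|g_0|_{p+1}\le5L/8$. Hence $|\tilde g_j|_{p+1}\le L_j$, and A.3 holds.

A call to $\tilde g_j$ is answered by a move with $S\subseteq\{j\}$. It contributes at most $w'_jb_j\le24L^{1/p}c_j/\Lambda$ to (9). The work is therefore at least $\Lambda T/(384L^{1/p})$, which has the stated order. □

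## 6 Conclusion

Under A.1 and A.2, we have determined the worst-case benefit of varying the sample size, up to a constant factor, for every sampling rate and every order of derivatives. The freedom to lower the sample size, introduced in [3] for practical reasons, is essential to any gain beyond a constant. A better sampling rule improves the optimal order of work until $\alpha$ exceeds $p$, and no further.

The lower bounds concern classes of functions in high dimension. We do not claim that mixed logit likelihoods attain them, and problems with few parameters may be much easier. Algorithm 1 requires the constants in the assumptions, and we have not tested it numerically.

Three questions remain open. The first is whether the radii can be learnt during the run without losing the optimal order. The second is whether a deterministic method can attain the critical logarithm. The third is whether Theorem 4 extends to $p\ge3$, where condition (8) restricts our construction.

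## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. In *Conference on Learning Theory*, 2020.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[3] F. Bastin, C. Cirillo, and Ph. L. Toint. An adaptive Monte Carlo algorithm for computing mixed logit estimators. *Computational Management Science*, 3:55–79, 2006.

[4] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368, 2017.

[5] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134:127–155, 2012.

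[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[7] E. M. Chayti and S. P. Karimireddy. Optimization with access to auxiliary information. *Transactions on Machine Learning Research*, 2024.

[8] N. Emmenegger, R. Kyng, and A. N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. In *International Conference on Artificial Intelligence and Statistics*, 2022.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, 2018.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

[11] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19:414–444, 2008.

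[12] Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. arXiv:1905.11957, 2019.

[13] N. Krejić and N. Krklec. Line search methods with variable sample size for unconstrained optimization. *Journal of Computational and Applied Mathematics*, 245:213–231, 2013.

[14] L.-F. Lee. Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory*, 11:437–483, 1995.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. In *International Conference on Machine Learning*, 2017.

[16] R. Pasupathy and Y. Song. Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761, 2020.

[17] Z. Shen, P. Zhou, C. Fang, and A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

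[18] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. In *International Conference on Machine Learning*, 2019.
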